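# Which Physics-Informed Loss Remains Stable as the Dimension Grows?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Li, He and Wang argued that physics-informed training of Hamilton–Jacobi–Bellman (HJB) equations with power costs needs an $L^p$ loss with $p$ proportional to the dimension $n$. They proposed adversarial training as a remedy. Their analysis neither tracks the stability constant nor counts collocation points. We determine how far both can be improved for Hamiltonians of growth $1<c<2$.

For bounded residuals and the best sampling law, the $L^p$ loss has a dimension-free stability constant if and only if $p\gtrsim n^{2/c-1}$, and we compute the limiting constant. Without a bound on the residual $r$, the critical growth of a stable loss is $\exp(\frac12n^{2/c-1}|r|^{2-2/c})$. Detecting an error $\varepsilon$ from residuals bounded by one takes
$$\exp\Big(\big(\tfrac12+o(1)\big)(1-\varepsilon)^{2-2/c}\,n^{2/c-1}\Big)$$
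collocation points in the worst case. The lower bound covers every adaptive search, including adversarial training. It is attained by independent samples from a diffusion whose drift is a clipped version of the network's feedback.

## 1 Introduction

A Physics-Informed Neural Network (PINN) [2] is trained by making the residual of a PDE small at sampled points. Wang, Li, He and Wang [1] asked when a small residual implies a small error for HJB equations with Hamiltonian $\sum_iA_i|\partial_iu|^{c_i}$. Their Theorem 4.3 asserts stability of the $L^p$ loss for $p$ of order $n$ when all $c_i\le2$. Their Theorem 4.4 gives an unstable example for $p\le n/4$. They therefore minimize the $L^\infty$ loss, using gradient ascent to locate large residuals.

These statements concern Lebesgue norms in a fixed dimension. In training, the loss is an average over a probability law, and a stability estimate helps only if its constant is moderate. The $L^\infty$ loss has constant one, but its maximizer has to be found. This leads to the following question.

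> *Which losses control the error uniformly in the dimension, and how many collocation points does any method need?*

One function answers both parts. For the control cost $\ell$, let
$$I(s)=\max\{\tfrac12|m|^2:\ \ell(m)\le s\}.\tag{1}$$
This is the largest relative entropy, with respect to Brownian motion, of a constant drift of cost at most $s$. For the **model cost** $\ell(m)=\sum_i|m_i|^{c/(c-1)}$ with $1<c<2$, Hölder's inequality gives
$$I(s)=\tfrac12\,s^{2-2/c}\,n^{2/c-1}.$$

We prove three pairs of matching bounds. All allow different exponents and weights in different coordinates.

- **The exponent.** For bounded residuals, the $L^p$ loss can be stable uniformly in $n$ exactly when $p\gtrsim I(1)$. We find the optimal constant in the limit (Corollary 4.4).
- **The loss.** For arbitrary residuals, the loss $r^2e^{\kappa I(r)}$ controls the error uniformly in $n$ when $\kappa>1$. It fails for every sampling law when $\kappa<1$ (Theorem 4.5).
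- **The number of points.** Detecting an error $\varepsilon$ takes $e^{(1+o(1))I(1-\varepsilon)}$ evaluations. Computing the solution to accuracy $\varepsilon$ takes $e^{(1+o(1))I(1-2\varepsilon)}$, up to a factor polynomial in the description length of the data (Theorems 5.1 and 5.2).

## 2 Related Works

The closest work is [1], whose exponent $p\sim n$ is the one reported in the survey [3]. In fixed dimension, the scaling exponent $(n+2)(1-1/c)$ governs maximal regularity for viscous Hamilton–Jacobi equations [4]. More recent work proves weighted $L^2$ stability for HJB equations under ellipticity and regularity assumptions [5], and convergence under norm constraints on the trial functions [6]. To our knowledge, the optimal dependence on $n$ over all sampling laws has not been determined.

Multilevel Picard methods solve semilinear equations at polynomial cost when the coordinatewise Lipschitz constants of the nonlinearity have a bounded sum [9, 10]; see also [11]. Classical lower bounds for dynamic programming concern deterministic algorithms [12]. Our bounds hold for randomized algorithms at constant accuracy, with an explicit Hamiltonian, and they identify the leading constant in the exponent.

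Several of our tools are standard.

- Sampling along diffusions is used in [7, 8].
- For quadratic costs, the link between cost and entropy is the Cole–Hopf or Boué–Dupuis formula [13].
- We combine Girsanov's theorem with Hölder's inequality as in dimension-free Harnack inequalities [14]. That sample sizes are exponential in a relative entropy is the theme of [15].
- Hiding a random direction is a familiar device in oracle lower bounds [16].
- Theorem 5.2 uses the halving algorithm [17].

The ingredient that makes the constants match for nonquadratic costs is the clipped drift of Lemma A.3.

## 3 Preliminary

**HJB equations.** After rescaling space and time, the equations of [1] have unit horizon and unit noise. Let
$$\ell(m)=\sum_{i=1}^na_i|m_i|^{\alpha_i},\qquad a_i\ge a_0>0,\qquad 2\le\alpha_i\le\bar\alpha,$$
$$H(\xi)=\max_m\{-m\cdot\xi-\ell(m)\}=\sum_{i=1}^nA_i|\xi_i|^{c_i},\qquad c_i=\frac{\alpha_i}{\alpha_i-1}\in(1,2].$$
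The maximizer is the feedback $\mathbf m(\xi)$, given by
$$\mathbf m_i(\xi)=-\operatorname{sgn}(\xi_i)\big(|\xi_i|/(a_i\alpha_i)\big)^{1/(\alpha_i-1)}.$$
The equation is
$$\mathcal Lu:=\partial_tu+\tfrac12\Delta u-H(\nabla u)=\varphi\ \text{ on }\mathbb R^n\times[0,1),\qquad u(\cdot,1)=g.\tag{2}$$

Let $\mathcal U$ consist of the continuous functions on $\mathbb R^n\times[0,1]$ that are $C^{2,1}$ for $t<1$ and have bounded spatial gradient. The size of that bound never enters our estimates. Every tanh network belongs to $\mathcal U$. We consider equations that have a solution $u^*\in\mathcal U$, and trial functions $u\in\mathcal U$.

The phrase "for large $I(1)$" means that $I(1)$ exceeds a threshold depending only on $a_0$, $\bar\alpha$ and the parameters fixed at the start of the statement. For the model cost it means that $n$ is large.

**Residual and error.** A collocation pair $z=(x,t,y)$ consists of an interior point $(x,t)$ and a terminal point $y$. Put
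$$\rho(z)=|\mathcal Lu-\varphi|(x,t)+|u(y,1)-g(y)|,\qquad \mathrm{err}(u)=|u-u^*|(0,0).$$
A *sampling law* is a probability measure $\pi$ on collocation pairs. The norm $\|\rho\|_{L^p(\pi)}$ lies between the maximum and the sum of the two usual residual norms. The quantity $\sup\rho$ is the $L^\infty$ loss of [1] with equal weights.

**Clipped rollouts.** For $\beta>0$ define
$$b_\beta(\xi)_i=-\operatorname{sgn}(\xi_i)\min\{|\mathbf m_i(\xi)|,\ \beta|\xi_i|\}.$$
For $w\in\mathcal U$, let $P_{w,\beta}$ be the law of
$$dX_t=b_\beta(\nabla w(X_t,t))\,dt+dW_t,\qquad X_0=0.\tag{3}$$
The drift is bounded, so Girsanov's theorem gives a unique weak solution. Let $\pi_{w,\beta}$ be the law of $(X_\tau,\tau,X_1)$, where $\tau$ is an independent uniform time.

Taking $w=u^*$ gives one sampling law for all trial functions. Taking $w=u$ gives a law that can be sampled from the network alone.

## 4 Sharp Stability in High Dimension

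**Definition 4.1.** Fix $\ell$ and $B>0$. Let $C_B(p)$ be the infimum of the constants $C$ with the following property: every equation (2) admits a sampling law $\pi$ such that $\mathrm{err}(u)\le C\|\rho\|_{L^p(\pi)}$ for all $u$ with $\sup\rho\le B$.

The relevant function is
$$\Gamma_B(q)=\max_{0\le s\le B}\Big(1-\frac sB\Big)e^{I(s)/q}.$$

**Theorem 4.2.** *Let $p>1$ and $B>0$. There is $\beta>0$, depending only on $\ell,p,B$, such that for every equation (2), every $u$ with $\sup\rho\le B$, and either choice of $w\in\{u,u^*\}$,*
$$\mathrm{err}(u)\le\Gamma_B(p-1)\,\|\rho\|_{L^p(\pi_{w,\beta})}.$$

The proof is in Appendix B, which also treats other starting points and the error in the gradient. The next theorem bounds what any sampling law can achieve.

**Theorem 4.3.** *Fix $B>0$ and $\theta\in(0,1)$, and consider (2) with $g=\varphi=0$. For large $I(1)$, every $p\ge1$ and every sampling law $\pi$, there is $u$ with $\sup\rho\le B$, $\mathrm{err}(u)>0$ and*
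$$\mathrm{err}(u)\ge\theta\,\Gamma_B(p/\theta)\,\|\rho\|_{L^p(\pi)}.$$
*If $u$ must satisfy the terminal condition exactly, the same holds with the constant $\frac1{96}e^{I(B)/(192p)}$.*

The proof is in Appendix C. Concavity of $I$ gives $\frac12e^{I(B)/(2q)}\le\Gamma_B(q)\le e^{I(B)/q}$, so the two theorems have the following consequence.

**Corollary 4.4.** *Along any sequence of costs with $I(1)\to\infty$ and fixed $a_0,\bar\alpha$, the constant $C_B(p)$ stays bounded if and only if $\liminf p/I(1)>0$. For the model cost, if $n^{2/c-1}/(2p_n)\to\lambda<\infty$, then*
$$\lim_{n\to\infty}C_1(p_n)=\max_{0\le s\le1}\,(1-s)\exp\big(\lambda s^{2-2/c}\big).$$

We next remove the bound on the residual.

**Theorem 4.5.**

1. *Let $p>1$ and $\kappa>p/(p-1)$. There is a mixture $\pi_w$ of the laws $\pi_{w,\beta}$, with mixing distribution depending only on $\ell,p,\kappa$, such that for every equation (2), every $u\in\mathcal U$ and either $w\in\{u,u^*\}$,*
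$$\mathrm{err}(u)\le C\Big(\int\rho^pe^{\kappa I(\rho)}\,d\pi_w\Big)^{1/p}.$$
*The constant $C$ depends only on $p$ and $\kappa$.*
2. *Fix $0\le\kappa<1$, $p\ge1$ and $A,\varepsilon>0$, and let $g=\varphi=0$. For large $I(1)$ and every sampling law $\pi$, there is $u\in\mathcal U$ with*
$$\int\rho^pe^{\kappa I(\rho)}\,d\pi<\varepsilon,\qquad \mathrm{err}(u)>A.$$

The proof is in Appendix D.

**Discussion.** Theorem 4.5 identifies $\kappa=1$ as the threshold for the weighted square loss $J=\int\rho^2e^{\kappa I(\rho)}d\pi$. Indeed, suppose $\kappa>1$ and $I(1)\ge1$. Choose $p\ge2$ and $\kappa'$ with $p/(p-1)<\kappa'<\kappa$. By Lemma A.1, $I(r)\ge r^{2/\bar\alpha}$ for $r\ge1$. Hence $r^pe^{\kappa'I(r)}\le Cr^2e^{\kappa I(r)}$, and part 1 gives $\mathrm{err}(u)\le CJ^{1/p}$ uniformly in $n$.

The residual and the error are symmetric in $u$ and $u^*$. Each counterexample can therefore be read with the zero network as trial function and the constructed function as exact solution. So the lower bounds also cover laws that depend on the network but not on the data. A law that depends on both could sit at the largest residual. Section 5 determines the price of finding such a point.

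The counterexample of [1] has a tall, thin residual. Ours have bounded residuals whose gradients tend to zero uniformly as $I(1)\to\infty$. A Lipschitz bound on the residual therefore does not remove the obstruction.

## 5 The Limits of Adversarial Training

A *query* at a point returns the value and all derivatives of $g$ or $\varphi$ there. Algorithms may be randomized and adaptive, may know the trial function completely, and may compute without limit between queries. The adversarial training algorithm of [1] fits this model for every architecture and optimizer, since each ascent step at each point is one query.

We compare all such searches with a nonadaptive one.

> **Algorithm 1: Residual check by clipped rollouts**
>
> **Input:** network $u$, clipping level $\beta$, sample size $N$.
> 1. Draw $N$ independent paths of (3) with $w=u$, and $N$ uniform times.
> 2. Form the collocation pairs $z_j=(X^j_{\tau_j},\tau_j,X^j_1)$.
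> 3. Return $\max_j\rho(z_j)$.

**Theorem 5.1.** *Fix $0<\varepsilon<B$ and $0<\delta<\min\{\varepsilon,1\}$. Call an equation together with a trial function bad if $\sup\rho\le B$ and $\mathrm{err}(u)\ge\varepsilon$.*

1. *There are $\beta=\beta(\ell,B,\varepsilon,\delta)$ and $c_0=c_0(B,\varepsilon,\delta)>0$ such that every bad instance satisfies*
$$\pi_{u,\beta}(\rho>\varepsilon-\delta)\ge c_0\,e^{-(1+\delta)I(B-\varepsilon)}.$$
*Thus Algorithm 1 with $N\ge5c_0^{-1}e^{(1+\delta)I(B-\varepsilon)}$ returns more than $\varepsilon-\delta$ with probability at least $0.99$.*
2. *For large $I(1)$ and every algorithm making at most $N$ queries, there is a bad instance with $u=0$, $\varphi=0$ and smooth $g$ on which all answers are zero with probability at least $1-Ne^{-(1-\delta)I(B-\varepsilon)}$.*

In the worst case, adversarial search therefore does not improve even the leading constant of $\log N$.

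The same function governs the cost of solving the equation. Let $\varphi=0$, and let $\mathcal G$ be a known finite family of terminal costs in $C_b^\infty(\mathbb R^n;[-1,0])$. Let $N(\mathcal G,\varepsilon)$ be the least number of queries with which some algorithm estimates $u^*(0,0)$ within $\varepsilon$, with probability at least $2/3$, for every $g\in\mathcal G$.

**Theorem 5.2.** *Fix $0<\varepsilon<1/2$ and $\delta\in(0,1)$. Every family satisfies*
$$N(\mathcal G,\varepsilon)\le C(\varepsilon,\delta)\,(1+\log|\mathcal G|)^2\,e^{(1+\delta)I(1-2\varepsilon)}.$$
*For large $I(1)$, some family with $|\mathcal G|\le2^n+1$ satisfies*
$$N(\mathcal G,\varepsilon)\ge\tfrac13e^{(1-\delta)I(1-2\varepsilon)}.$$

Both theorems are proved in Appendix E. For the model cost and terminal costs described by $n^k$ bits, with $k>1$ fixed, the worst-case query complexity is therefore
$$\exp\Big(\big(\tfrac12+o(1)\big)(1-2\varepsilon)^{2-2/c}n^{2/c-1}\Big).$$

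## 6 Examples

The table evaluates $I$ for the model cost and for the two test problems of [1], after rescaling to unit noise.

| Equation | $I(1)$ | Exponent $p$ for a dimension-free constant |
|---|---|---|
| Model cost, $1<c<2$ | $\frac12n^{2/c-1}$ | order $n^{2/c-1}$, and no less |
| Quadratic problem of [1, Section 6] | $1$ | any fixed $p>1$ |
| Hamiltonian with weights $1/n$, [1, Appendix G] | $\Theta(1/n)$ | any fixed $p>1$ |

For the quadratic problem, $I(s)=s$ and $\Gamma_1(1)=1$. So whenever $\sup\rho\le1$, the error is at most the $L^2$ norm of the residual along rollouts, in every dimension. Both test problems thus lie in the easy part of the class, provided the residuals are bounded and the points are drawn from (3). The experiments of [1] start instead from a fixed Gaussian law.

## 7 Conclusions

For the subquadratic HJB equations of [1], the function $I$ determines the exponent of a uniformly stable $L^p$ loss, the critical growth of a loss for unbounded residuals, and the number of collocation points.

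Several cases remain open. We do not treat $c_i>2$ or the endpoint $\kappa=1$. For fixed $p$, our bounds on $\log C_B(p)$ differ by the factor $p/(p-1)$. When the terminal condition is imposed exactly, we obtain the order of the critical exponent but not the limiting constant. Finally, the upper bounds of Section 5 count queries and not arithmetic operations.

## A Notation and Auxiliary Results

Set
$$D(m,\xi)=\ell(m)+H(\xi)+m\cdot\xi,\qquad h(\beta)=\sup_m\{\tfrac12|m|^2-\beta\ell(m)\}\in[0,\infty].$$
Then $D\ge0$ and $D(\mathbf m(\xi),\xi)=0$.

Suppose $dX_t=m_t\,dt+dW_t$, with $X_0=0$ and bounded drift. For $w\in\mathcal U$ and $t<1$, Itô's formula gives
$$w(X_t,t)-w(0,0)=\int_0^t\big[\mathcal Lw-\ell(m_r)+D(m_r,\nabla w)\big](X_r,r)\,dr+M_t.\tag{4}$$
Since $\nabla w$ is bounded, $M$ is a square-integrable martingale on $[0,1]$.

**Lemma A.1.** *The function $I$ is a concave increasing bijection of $[0,\infty)$, and*
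$$\theta I(s)\le I(\theta s)\le\theta^{2/\bar\alpha}I(s)\qquad(0<\theta\le1).\tag{5}$$
*If $\beta$ is a supergradient of $I$ at $s$, then $h(\beta)\le I(s)-\beta s$.*

*Proof.* In the variables $y_i=m_i^2$, problem (1) maximizes a linear function under the convex constraint $\sum_ia_iy_i^{\alpha_i/2}\le s$. Hence $I$ is concave. Together with $I(0)=0$, this gives the first inequality in (5).

If $\ell(m)\le\theta s$, then $\ell(\theta^{-1/\bar\alpha}m)\le s$. This gives the second inequality, which implies continuity at zero, strict monotonicity and unboundedness.

Finally, $\frac12|m|^2\le I(\ell(m))\le I(s)+\beta(\ell(m)-s)$. ∎

**Lemma A.2.** *If $g$ and $\varphi$ are in $C_b^\infty$, then (2) has a solution $u^*\in\mathcal U$. For every $m\in\mathbb R^n$,*
$$u^*(0,0)\le\ell(m)+\mathbb E\,g(m+W_1)-\mathbb E\int_0^1\varphi(tm+W_t,t)\,dt.\tag{6}$$

*Proof.* We use the following result [18, Theorems IV.4.2 and IV.3.1]. A uniformly parabolic HJB equation with compact control set, coefficients and running cost bounded in $C^{2,1}$, and terminal cost in $C_b^3$ has a solution in $C_b^{2,1}$. This solution equals the value function.

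Apply this with running cost $\ell(m)-\varphi$ and controls in a closed ball. Using the same control from two starting points shows that the value function has Lipschitz constant at most $\Lambda=\|\nabla g\|_\infty+\|\nabla\varphi\|_\infty$, whatever the ball. If the ball contains $\mathbf m(\xi)$ for all $|\xi|\le\Lambda$, the constraint is inactive and the solution satisfies (2).

Inequality (6) follows from (4) and $D\ge0$. ∎

The next lemma shows that the controls that are nearly optimal for a slope $\xi$ fit in a Euclidean ball no larger than the one needed for slope zero. It also identifies the centre of that ball.

**Lemma A.3.** *For all $m,\xi\in\mathbb R^n$ and $\beta>0$,*
$$\tfrac12|m-b_\beta(\xi)|^2\le\beta D(m,\xi)+h(\beta).$$

*Proof.* All three terms are sums over coordinates, so take $n=1$ and $\ell(m)=a|m|^\alpha$. Assume $h=h(\beta)<\infty$. By symmetry, assume $\zeta=-\xi\ge0$. Put $\bar m=\mathbf m(\xi)\ge0$ and $b=b_\beta(\xi)=\min\{\bar m,\beta\zeta\}$. Then
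$$\zeta=\ell'(\bar m),\qquad H(\xi)=(1-1/\alpha)\,\bar m\zeta\ge\tfrac12\bar m\zeta.$$

*Case 1: $\beta\zeta\le\bar m$.* Here $b=\beta\zeta$, so $\beta H(\xi)\ge\frac12\bar mb\ge\frac12b^2$. Therefore
$$\beta D(m,\xi)\ge\big(\tfrac12m^2-h\big)+\tfrac12b^2-mb=\tfrac12(m-b)^2-h.$$

*Case 2: $\beta\zeta>\bar m$.* Here $b=\bar m>0$. Convexity of $y\mapsto ay^{\alpha/2}$ gives $\ell(m)\ge\ell(\bar m)+\frac{\zeta}{2\bar m}(m^2-\bar m^2)$. Therefore
$$D(m,\xi)=\ell(m)-\ell(\bar m)-\zeta(m-\bar m)\ge\frac{\zeta}{2\bar m}(m-\bar m)^2\ge\frac{(m-b)^2}{2\beta}.$$
Since $h\ge0$, the claim follows. ∎

The lemma fails without clipping. For $\ell(m)=m^4$, a deviation $d$ from the feedback $\bar m=-d/3$ has $D=d^4/3$, which is only a third of $\ell(d)$.

## B Proof of Theorem 4.2

For $v,w\in\mathcal U$, let $Q_v$ be the law of the diffusion started at zero with drift $\mathbf m(\nabla v)$. Define two functionals of a path $X$:
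$$S_{v,w}=\int_0^1D\big(\mathbf m(\nabla v),\nabla w\big)(X_t,t)\,dt,\qquad R=\int_0^1\rho(X_t,t,X_1)\,dt.$$
The first is bounded and nonnegative, and $S_{v,v}=0$.

**Lemma B.1.** *If $\{v,v'\}=\{u,u^*\}$, then*
$$(v'-v)(0,0)+\mathbb E_{Q_v}S_{v,v'}\le\mathbb E_{Q_v}R.\tag{7}$$
*In particular, let $v$ be whichever of $u,u^*$ is smaller at $(0,0)$. Then for either $w\in\{u,u^*\}$,*
$$\mathrm{err}(u)\le\mathbb E_{Q_v}(R-S_{v,w})_+.\tag{8}$$

*Proof.* Under $Q_v$, subtract (4) for $v$ from (4) for $v'$. The terms $\ell(m_r)$ cancel, and $|\mathcal Lv'-\mathcal Lv|=|\mathcal Lu-\varphi|$. Letting $t\uparrow1$ gives
$$(v'-v)(0,0)+S_{v,v'}\le R-M_1,\qquad \mathbb E_{Q_v}M_1=0.$$
This proves (7). Inequality (8) follows because $S_{v,w}$ is either $S_{v,v'}$ or zero. ∎

**Lemma B.2.** *Let $v,w\in\mathcal U$, $p>1$ and $h(\beta)<\infty$. Every measurable path functional $F\ge0$ satisfies*
$$\mathbb E_{Q_v}F\le\Big\|F\exp\Big(\frac{\beta S_{v,w}+h(\beta)}{p-1}\Big)\Big\|_{L^p(P_{w,\beta})}.\tag{9}$$
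*In particular, if $\beta$ is a supergradient of $I$ at $s$, and $F$ vanishes where $S_{v,w}>s$, then*
$$\mathbb E_{Q_v}F\le e^{I(s)/(p-1)}\|F\|_{L^p(P_{w,\beta})}.\tag{10}$$

*Proof.* Let $\vartheta_t=(\mathbf m(\nabla v)-b_\beta(\nabla w))(X_t,t)$, which is bounded. Put $E=\frac12\int_0^1|\vartheta_t|^2dt$ and $p'=p/(p-1)$. Let $W$ be the driving Brownian motion under $P_{w,\beta}$. By Girsanov's theorem,
$$\frac{dQ_v}{dP_{w,\beta}}=\exp\Big(\int_0^1\vartheta\cdot dW-E\Big)=Z^{1/p'}e^{E/(p-1)},$$
where
$$Z=\exp\Big(p'\int_0^1\vartheta\cdot dW-p'^2E\Big)$$
has mean one. Lemma A.3 gives $E\le\beta S_{v,w}+h(\beta)$, so Hölder's inequality yields (9). For (10), use $h(\beta)\le I(s)-\beta s$. ∎

*Proof of Theorem 4.2.* Put $q=p-1$ and $\Gamma=\Gamma_B(q)$. Let $s_*\in[0,B)$ attain the maximum defining $\Gamma$. Then
$$I(s)\le q\log\Gamma-q\log(1-s/B)\qquad(0\le s<B),$$
with equality at $s_*$. The right side has slope $\beta:=q/(B-s_*)$ at $s_*$. Comparing one-sided derivatives shows that $\beta$ is a supergradient of the concave function $I$ at $s_*$.

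For $S\ge0$, put $x=(S-s_*)/(B-s_*)$. Lemma A.1 gives
$$\Big(1-\frac SB\Big)_+e^{(\beta S+h(\beta))/q}\le\Gamma\,(1-x)_+e^x\le\Gamma.$$
If $0\le F\le B$, then $(F-S)_+\le F(1-S/B)_+$. So (9) gives
$$\mathbb E_{Q_v}(F-S_{v,w})_+\le\Gamma\,\|F\|_{L^p(P_{w,\beta})}.\tag{11}$$
Take $F=R$ and use (8). Jensen's inequality gives $\|R\|_{L^p(P_{w,\beta})}\le\|\rho\|_{L^p(\pi_{w,\beta})}$, which completes the proof. ∎

**Remark B.3 (other starting points).** The proof applies from any point $(x,t)$ with $t<1$, taking $\tau$ uniform on $[t,1]$. Integrating the $p$-th power of the estimate bounds $\|u-u^*\|_{L^p(\nu)}$ with the same constant, when the rollouts start from a law $\nu$.

**Remark B.4 (gradients).** Suppose $\sup\rho\le B/2$ and $\{v,w\}=\{u,u^*\}$. By (7), and by (11) with $F=2R$,
$$\mathbb E_{Q_v}S_{v,w}\le\mathbb E_{Q_v}(2R-S_{v,w})+2\,\mathrm{err}(u)\le4\Gamma\,\|\rho\|_{L^p(\pi_{w,\beta})}.$$
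The left side is an integrated Bregman distance between $\nabla u$ and $\nabla u^*$. For $w=u^*$, formula (4) identifies it with the excess cost of the learned feedback.

## C Proof of Theorem 4.3

We construct a target that the controller can reach, although any given point is unlikely to lie in it.

**Lemma C.1.** *Fix $\delta\in(0,1)$ and $0<s_-\le s_+$. For large $I(1)$ and every $s\in[s_-,s_+]$, there are vectors $m_\sigma$ and functions $G_\sigma\in C_b^\infty(\mathbb R^n;[0,1])$, indexed by $\sigma\in\{\pm1\}^n$, with the following properties.*

(a) *$\ell(m_\sigma)\le s$, and $\mathbb E\,G_\sigma(tm_\sigma+W_t)\ge1-\delta$ for all $t\in[1-\delta/12,1]$.*

(b) *For every $x$ and uniformly random $\sigma$, $\ \mathbb P(x\in\operatorname{supp}G_\sigma)\le e^{-(1-\delta)I(s)}$.*

*Proof.* *Step 1: construction.* Let $r$, with all $r_i\ge0$, attain the maximum in (1). Put $K=|r|^2=2I(s)$. By (5), $K\ge2\min\{s_-,1\}I(1)$, so $K$ is large. Set
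$$m_\sigma=(\sigma_ir_i)_i,\qquad V(x)=\frac1K\sum_ir_i^2x_i^2,\qquad\eta=\delta/6.$$
Choose smooth functions $\psi,\chi$ with values in $[0,1]$ such that

- $\psi=0$ on $(-\infty,1-2\eta]$ and $\psi=1$ on $[1-\eta,\infty)$;
- $\chi=1$ on $(-\infty,1+\eta]$ and $\chi=0$ on $[1+2\eta,\infty)$.

Define
$$G_\sigma(x)=\psi(m_\sigma\cdot x/K)\,\chi(V(x)).$$
All its derivatives are bounded. Moreover $r_i\le\bar r:=\max\{1,\sqrt{s_+/a_0}\}$, so $|\nabla V|^2\le4\bar r^2V/K$. Hence $\|\nabla G_\sigma\|_\infty=O(K^{-1/2})$.

*Step 2: proof of (b).* If $V(x)>1+2\eta$, then $x$ lies in none of the supports. Otherwise, Hoeffding's inequality gives
$$\mathbb P\big(m_\sigma\cdot x\ge(1-2\eta)K\big)\le\exp\Big(-\frac{(1-2\eta)^2K}{2(1+2\eta)}\Big)\le e^{-(1-6\eta)I(s)}.$$

*Step 3: proof of (a).* Clearly $\ell(m_\sigma)=\ell(r)\le s$. For $\omega\in(0,1)$, at most $s_+/(a_0\omega^{\bar\alpha})$ coordinates of $r$ exceed $\omega$. Hence
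$$\frac1K\sum_ir_i^4\le\omega^2+\frac{\bar r^4s_+}{a_0\omega^{\bar\alpha}K}.$$
With $\omega^2=\eta/4$, this is at most $\eta/2$ for large $K$.

Let $X=tm_\sigma+W_t$ with $1-\eta/2\le t\le1$. The variable $m_\sigma\cdot X/K$ has mean $t$ and variance at most $1/K$. The variable $V(X)$ has mean
$$t+t^2K^{-1}\sum_ir_i^4\le1+\eta/2$$
and variance at most
$$K^{-2}\sum_ir_i^4(2+4r_i^2)\le\bar r^2(2+4\bar r^2)/K.$$
By Chebyshev's inequality, $G_\sigma(X)=1$ with probability $1-O(1/K)$. ∎

For $B>0$, let $u_\sigma\in\mathcal U$ solve $\mathcal Lu_\sigma=0$ with $u_\sigma(\cdot,1)=-BG_\sigma$. By (6) and (a),
$$u_\sigma(0,0)\le s-(1-\delta)B.\tag{12}$$
As a trial function for the equation with $u^*=0$, it has residual $\rho(x,t,y)=BG_\sigma(y)$. By (b) and Fubini's theorem, for every sampling law $\pi$ there is $\sigma$ with
$$\pi(\rho\ne0)\le e^{-(1-\delta)I(s)}.\tag{13}$$

*Proof of Theorem 4.3.* The function $\theta\mapsto\theta\,\Gamma_B(p/\theta)$ is increasing, so we may assume $\theta=(1-\eta)^2$ with $0<\eta<1/2$.

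Let $s_*$ attain $\Gamma_B(p/\theta)$, and let $s$ be the point of $[\eta B,(1-\eta)B]$ nearest to $s_*$. Then
$$1-s/B\ge(1-\eta)(1-s_*/B),\qquad I(s)\ge(1-\eta)I(s_*).$$
Apply Lemma C.1 on this interval with $\delta=\eta^2$. Its threshold does not depend on $p$. Since $1-s/B\ge\eta$, inequalities (12) and (13) give
$$\mathrm{err}(u_\sigma)\ge B(1-\eta)(1-s/B)\ge\theta B(1-s_*/B),$$
$$\|\rho\|_{L^p(\pi)}\le Be^{-\theta I(s_*)/p}.$$
These prove the first claim.

For the second claim, take $\delta=1/2$ and $s=B/96$. Let $u$ solve $\mathcal Lu=BG_\sigma(x)$ with zero terminal value. By (6) and (a),
$$u(0,0)\le B/96-B/48=-B/96.$$
Averaging (b) over the interior point of $\pi$ gives some $\sigma$ with
$$\|\rho\|_{L^p(\pi)}\le Be^{-I(B/96)/(2p)}\le Be^{-I(B)/(192p)}.\qquad∎$$

## D Proof of Theorem 4.5

*Part 1.* Choose $\theta\in(0,1)$ such that
$$\gamma:=\frac{\kappa\theta^2}p-\frac1{p-1}>0.$$
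For $j\ge0$, define $s_j$ by $I(s_j)=\theta^{-j}$, and let $\beta_j$ be a supergradient of $I$ at $s_j$. Put
$$\pi_w=\sum_{j\ge0}2^{-j-1}\pi_{w,\beta_j},\qquad P_j=P_{w,\beta_j},\qquad J=\int\rho^pe^{\kappa I(\rho)}d\pi_w.$$
We may assume $J<\infty$. Then $R$ is finite almost surely under each $P_j$, and hence under the equivalent law $Q_v$ in (8).

Fix a path and write $\rho_t=\rho(X_t,t,X_1)$. We have $\int_0^1\rho_t^p\,dt\ge R^p$, and the times with $\rho_t<\theta R$ contribute at most $\theta^pR^p$. By (5),
$$\int_0^1\rho_t^pe^{\kappa I(\rho_t)}dt\ge(1-\theta^p)R^pe^{\kappa\theta I(R)}.$$
Consequently,
$$\mathbb E_{P_j}\big[R^pe^{\kappa\theta I(R)}\big]\le\frac{2^{j+1}J}{1-\theta^p}.\tag{14}$$

Let $\mathcal A_0=\{R\le s_0\}$ and $\mathcal A_j=\{s_{j-1}<R\le s_j\}$ for $j\ge1$. The functional $F_j=(R-S_{v,w})_+\mathbf 1_{\mathcal A_j}$ vanishes where $S_{v,w}>s_j$. For $j\ge1$ we have $I(R)\ge\theta^{1-j}$ on $\mathcal A_j$. So (10) and (14) give
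$$\mathbb E_{Q_v}F_j\le e^{\theta^{-j}/(p-1)}\|R\mathbf 1_{\mathcal A_j}\|_{L^p(P_j)}\le\Big(\frac{2^{j+1}J}{1-\theta^p}\Big)^{1/p}e^{-\gamma\theta^{-j}}.$$
For $j=0$, the same bound holds with $e^{1/(p-1)}$ as its last factor. The sum over $j$ is at most $C(p,\kappa)J^{1/p}$. Now apply (8).

*Part 2.* Choose $\delta\in(0,1/2)$ with $(1-\delta)(1-2\delta)>\kappa$. Put $B=2A/\delta$ and $s=(1-2\delta)B$. By (12), $\mathrm{err}(u_\sigma)\ge\delta B>A$. By (13) and (5), some $\sigma$ satisfies
$$\int\rho^pe^{\kappa I(\rho)}d\pi\le B^p\exp\big([\kappa-(1-\delta)(1-2\delta)]\,I(B)\big).$$
The right side tends to zero as $I(1)\to\infty$. ∎

## E Proofs of Theorems 5.1 and 5.2

**Lemma E.1.** *Let $G_\sigma$ be as in Lemma C.1, with $\sigma$ uniformly random. An algorithm making at most $N$ queries to the data $g=-BG_\sigma$, $\varphi=0$ receives a nonzero answer with probability at most $Ne^{-(1-\delta)I(s)}$.*

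*Proof.* Fix the algorithm's random seed. Consider the at most $N$ points it queries when all answers are zero. These points do not depend on $\sigma$. If none lies in the closed set $\operatorname{supp}G_\sigma$, then the true answers there, including all derivatives, are zero, and the algorithm follows exactly this run. Now apply (b) and a union bound, and average over the seed. ∎

*Proof of Theorem 5.1.* For part 1, choose $\eta\in(0,\delta/2)$ and $p>1$ such that
$$\frac p{p-1}\Big(1+\frac\eta{B-\varepsilon}\Big)\le1+\delta.$$
Put $s=B-\varepsilon+\eta$, and let $\beta$ be a supergradient of $I$ at $s$.

Take $v$ as in (8), and let $\mathcal A=\{R-S_{v,u}>\varepsilon-\eta\}$. Since $R\le B$, inequality (8) gives $Q_v(\mathcal A)\ge\eta/B$. On $\mathcal A$ we have $S_{v,u}<s$. So (10) and (5) yield
$$P_{u,\beta}(\mathcal A)\ge(\eta/B)^pe^{-pI(s)/(p-1)}\ge(\eta/B)^pe^{-(1+\delta)I(B-\varepsilon)}.$$
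On $\mathcal A$ we also have $R>\varepsilon-\eta$. Hence the times at which $\rho(X_t,t,X_1)>\varepsilon-2\eta$ have measure at least $\eta/B$. This proves part 1 with $c_0=(\eta/B)^{p+1}$.

For part 2, apply Lemma C.1 with a small parameter $\delta'$ and $s=(1-\delta')B-\varepsilon$. By (5), we can arrange that
$$(1-\delta')I(s)\ge(1-\delta)I(B-\varepsilon).$$
By (12), each instance $u=0$, $g=-BG_\sigma$, $\varphi=0$ is bad. Lemma E.1 bounds the probability of a nonzero answer on average over $\sigma$, and hence for some $\sigma$. ∎

*Proof of Theorem 5.2.* *Step 1: lower bound.* Apply Lemma C.1 with a small parameter $\delta'$ and $s=1-2\varepsilon-2\delta'$, chosen so that
$$(1-\delta')I(s)\ge(1-\delta)I(1-2\varepsilon).$$
Let $\mathcal G$ consist of $0$ and the functions $-G_\sigma$. For $g=0$ the value $u^*(0,0)$ is zero. For the other members it is below $-2\varepsilon$, by (12).

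Thus no output is correct for both $0$ and $-G_\sigma$. The two runs, coupled through the same seed, must therefore differ with probability at least $1/3$, for every $\sigma$. Lemma E.1 gives the bound.

*Step 2: the algorithm.* Choose $\eta\in(0,\varepsilon/2)$ with
$$(1+\eta)\Big(1+\frac{2\eta}{1-2\varepsilon}\Big)\le1+\delta.$$
Take $\beta$ and $c_0$ from Theorem 5.1(1), applied with bound $1$, error level $2\varepsilon-2\eta$ and tolerance $\eta$. Set
$$L=1+\log_2|\mathcal G|,\qquad q_0=\min\{\eta,\ c_0e^{-(1+\delta)I(1-2\varepsilon)}\},\qquad M=\lceil q_0^{-1}\log(3L)\rceil.$$

Maintain the set $\mathcal V\subset\mathcal G$ of functions consistent with all answers so far. Each round has three steps.

1. Let $\bar g$ be the pointwise lower median of $\mathcal V$. It is Lipschitz, so mollification gives $\hat g\in C_b^\infty(\mathbb R^n;[-1,0])$ with $|\hat g-\bar g|\le\eta$. Let $u$ solve (2) with terminal cost $\hat g$. This step uses no queries.
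2. Query $g$ at the endpoints of $M$ independent paths from $P_{u,\beta}$ and $M$ from $Q_u$.
3. If $g=\bar g$ at all these points, output $u(0,0)+2\eta-\varepsilon$. Otherwise update $\mathcal V$ and start another round.

*Step 3: correctness.* An answer different from the median removes at least half of $\mathcal V$, and $g$ is never removed. So there are at most $L$ rounds and $2LM$ queries.

The output is correct if
$$-2\varepsilon+2\eta<(u^*-u)(0,0)\le2\eta.$$
The residual of $u$ is $\rho=|\hat g-g|(y)\le1$, and it is at most $\eta$ wherever $g=\bar g$.

If the right inequality fails, (7) with $v=u$ gives $Q_u(g(X_1)\ne\bar g(X_1))>\eta$. If the left inequality fails, Theorem 5.1(1) and (5) give $P_{u,\beta}(g(X_1)\ne\bar g(X_1))\ge q_0$, because $2\varepsilon-3\eta>\eta$.

In either case, conditionally on the earlier rounds, the algorithm stops with probability at most $(1-q_0)^M\le1/(3L)$. A union bound over the rounds completes the proof. ∎
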